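# Counting Paths: The Throughput Cost of Small Multipaths in Hybrid Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— HyMAB learns the best multipath in a list of multipaths of at most $M$ paths each, and is deployed with $M$ equal to the number of technologies. We determine how much throughput a bound on $M$ can cost a single flow in the busy-time model of HyMAB. Consider static networks in $\mathbb R^d$, $d\ge2$, with arbitrary capacities and path lengths, where links of one technology interfere when their transmitters are within range, and where at most $s\ge3$ links can transmit at once. In the worst case, the unrestricted optimum exceeds the best $M$-path rate by a factor $1+\Theta(\max\{s/M,(s/M)^{(d+1)/(2d)}\})$. In the plane, $\Theta(s\,\epsilon^{-4/3})$ paths are therefore necessary and sufficient to come within a factor $1+\epsilon$, whatever the number of nodes. The lower bound needs only one technology. If receivers also take part in interference, the same bounds hold up to a polylogarithmic factor. Without geometry, or if busy-time constraints are replaced by optimal scheduling, the worst-case loss does not vanish as $M$ grows.**

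***Index Terms*— Multipath routing, hybrid networks, busy time, lower bounds, geometric discrepancy.**

## I. Introduction

A flow in a hybrid mesh network can be spread over several paths and over $K$ technologies, such as WiFi and power-line communication. Henri, Vlachou, and Thiran [1] choose the paths and their rates with a bandit algorithm, HyMAB. Each arm is a set of at most $M$ paths. Its reward is the largest total rate that keeps every link on these paths busy at most 100% of the time. Their Theorem 1 states that, under static conditions, HyMAB converges to the throughput of the best arm.

This benchmark depends on $M$, which must be small because probing an arm takes one measurement slot per path. HyMAB is deployed with $M=K$, a choice proved optimal for certain classes of networks [2]. In other networks, the throughput lost by bounding $M$ cannot be recovered by a longer list of arms or by a better learning rule.

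We determine the order of this loss in the worst case. Three difficulties have to be overcome.

**Challenge 1:** *Slack constraints.* Removing paths perturbs the busy times, but only nearly saturated links affect the throughput. A hard network needs many different constraints that are all tight at once.

**Challenge 2:** *Rigid geometry.* These constraints must all come from balls of the same radius.

**Challenge 3:** *Many links.* Even a small area can contain arbitrarily many distinct interference domains, and a sharp upper bound cannot depend on their number.

Section II gives the model and the main theorem. Section III constructs the hard networks and resolves Challenges 1 and 2. Section IV resolves Challenge 3 with tools from discrepancy theory. Section V shows that the result depends on both the geometry and the busy-time model. Earlier work is reviewed in Section VI, and Section VII concludes.

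As a first example, picture three rooms in a row. The outer rooms are saturated and do not hear each other. Each relay in the middle room hears part of the traffic of both. We place the nodes so that all these relays are just saturated when the traffic is spread evenly over the paths, and so that each relay detects an excess on one side of a particular line. Traffic on $M$ paths cannot be balanced across all lines to better than order $M^{-3/4}$, and the source must slow down accordingly.

## II. Optimal Rate With $M$ Paths

### A. Network Model

We use the busy-time model of [1, Sec. II] with fixed capacities. The network is a finite directed multigraph with one source and one destination, joined by at least one path. Each link $l$ has a technology, a capacity $c_l>0$, and an interference domain $\mathcal I_l\ni l$. Interference is symmetric and occurs only within a technology.

A rate vector $\boldsymbol x$ assigns a rate $x_P\ge0$ to each source-destination path $P$. It *uses* $P$ if $x_P>0$, and a link is *active* if it lies on a used path. The *airtime* of a set $Y$ of links is
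$$t(Y)=\sum_P t_P(Y),\qquad t_P(Y)=x_P\sum_{l\in Y\cap P}\frac1{c_l}.$$
The *busy time* of $l$ is $t(\mathcal I_l)$. We write $\rho(\boldsymbol x)$ for the largest busy time of an active link, and call $\boldsymbol x$ *admissible* if $\rho(\boldsymbol x)\le1$.

Let $R^*$ be the largest total rate $\|\boldsymbol x\|_1$ of an admissible vector, and let $R_M$ be the largest with at most $M$ used paths. Thus $R_M$ is the best value of the linear program (3) of [1] over *all* multipaths of at most $M$ paths. The *spatial reuse* of the network is the largest number of pairwise non-interfering links.

A network is *geometric* if, for each technology, the nodes have positions in $\mathbb R^d$, every link has length at most 1 (the range), and interference follows one of two rules.

- *Transmitter rule:* two links interfere when their transmitters are at distance at most 1.
- *Endpoint rule:* two links interfere when some endpoint of one is at distance at most 1 from some endpoint of the other.

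Capacities are arbitrary, and nodes within range need not be joined by a link.

### B. The Worst-Case Loss

Fix $d\ge2$ and put $\gamma=(d+1)/(2d)$. Implicit constants depend only on $d$. For either rule, let $\Gamma(s,M)$ be the supremum of $R^*/R_M-1$ over geometric networks with spatial reuse at most $s$.

**Theorem 1:** *Let $s\ge3$ and $M\ge1$. Under the transmitter rule,*
$$\Gamma(s,M)=\Theta\Big(\max\Big\{\frac sM,\Big(\frac sM\Big)^{\gamma}\Big\}\Big).$$
*Under the endpoint rule, the same lower bound holds, and the upper bound holds with an additional factor $\log^4(2+M/s)$. The lower bounds hold with a single technology, and the upper bounds with any number.*

*Proof:* Section III proves the lower bounds and Section IV the upper bounds. ∎

Under the transmitter rule, for $s\ge3$ and $0<\epsilon\le1$, the least $M$ that guarantees $R^*\le(1+\epsilon)R_M$ is therefore
$$\Theta\big(s\,\epsilon^{-2d/(d+1)}\big).$$
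This is $\Theta(s\,\epsilon^{-4/3})$ in the plane and $\Theta(s\,\epsilon^{-3/2})$ in space.

A strategy that sends an admissible vector on at most $M$ paths in every trial has throughput at most $R_M$. The lower bound thus applies to all such strategies, even those that know the network exactly.

## III. Networks That Need Many Paths

We first treat spatial reuse 3, then extend the construction to larger $s$, and finally discuss path lengths.

### A. Towards a Hard Network

The paths will be indexed by points of the cube $Q=[-\frac12,\frac12]^d$. For a probability measure $p$ on $Q$ and a set $H$, put
$$\sigma_p(H)=p(H)-\operatorname{vol}(H\cap Q).$$
We use a weighted form of the classical lower bound on halfspace discrepancy [3].

**Lemma 1:** *If $p$ is supported on at most $m$ points, then the supremum of $\sigma_p(H)$ over closed halfspaces $H$ is at least*
$$\Delta_m:=(\pi d)^{-1/2}(4m)^{-\gamma}.$$

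*Proof:* See the Appendix. ∎

Our goal is a network in which the busy time of a relay, per unit of total rate, is a common constant plus $\sigma_p(H)$.

### B. A Network With Three Rooms

**Lemma 2:** *Let $W=6d^2+2d$ and $0<\delta<1$. There is a single-technology geometric network of diameter less than $2.1$ that, under both rules, has spatial reuse at most 3 and satisfies*
$$R^*\ge\frac1{W+2\delta},\qquad R_m\le\frac1{W+\Delta_m-\delta}\quad\text{for all }m\ge1.$$

*Proof:* **Step 1: finitely many halfspaces.** Divide $Q$ into $n^d$ equal subcubes, with $n\ge(d+1)/\delta$, and let $G$ be the set of their centers. A hyperplane meets at most $(d+1)n^{d-1}$ subcubes. Hence $\sigma_p(H)\le\delta$ for all halfspaces $H$ when $p$ is uniform on $G$.

For each nonempty $U\subseteq G$ that is cut out by a closed halfspace, choose such a halfspace $H_U$ whose volume inside $Q$ is within $\delta$ of the infimum. We may require its boundary to meet $Q$ and avoid $G$: shrink the halfspace by translation until its boundary touches $U$, then enlarge it slightly. By Lemma 1, every $p$ supported on at most $m$ points of $G$ satisfies
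$$\max_U\sigma_p(H_U)\ge\Delta_m-\delta.\tag{1}$$

**Step 2: bounded slopes.** Write points as $(u,y)\in\mathbb R^{d-1}\times\mathbb R$. For $1\le j\le2d$, let $T_j$ be a signed permutation of coordinates that sends the $j$-th of the vectors $\pm e_1,\dots,\pm e_d$ to $e_d$, followed by translation by $3dj\,e_d$. The cubes $Q_j=T_jQ$ are disjoint and lie in the box $B=[-\frac12,\frac12]^{d-1}\times[0,W]$.

For each $U$, choose $j$ so that the last coordinate of the outer normal of $T_jH_U$ is positive and largest in absolute value. Then
$$T_jH_U=\{y\le a\cdot u+b\},\qquad\|a\|_\infty\le1,\qquad|b-3dj|\le d/2.$$
Over the base of $B$, the height of the boundary differs from $3dj$ by less than $d$. This halfspace therefore contains $Q_1,\dots,Q_{j-1}$, misses $Q_{j+1},\dots,Q_{2d}$, and cuts volume exactly $b$ from $B$.

**Step 3: positions.** For a small $\eta>0$, we use three kinds of labeled nodes.

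| Node | Label | Position |
|---|---|---|
| listener | $(a,b)$ | $\big(\eta a,\ \eta^2(b+\lVert a\rVert^2/2)\big)$ |
| upper | $(u,y)$ | $\big(\eta u,\ 1+\eta^2(y-\lVert u\rVert^2/2)\big)$ |
| lower | $(u,y)$ | $\big(\eta u,\ -1-\eta^2(y-\lVert u\rVert^2/2)\big)$ |

Here $\|\cdot\|$ is the Euclidean norm. The squared distances from a listener to an upper node and to a lower node are, respectively,
$$1+2\eta^2(y-a\cdot u-b)+O(\eta^4),\tag{2}$$
$$1+2\eta^2(y-a\cdot u+b+\|a\|^2)+O(\eta^4),\tag{3}$$
where the error terms depend on the labels. There will be finitely many labels, and none of the expressions in parentheses will vanish. For small $\eta$, a listener then *hears* a node (is within range of it) exactly when the expression is negative.

**Step 4: weights.** Create one listener for each $U$, with the label $(a,b)$ of Step 2. For each $w\in G$, create $2d$ upper *branch nodes* with labels $T_1w,\dots,T_{2d}w$, each of weight 1. Among these $2d$ nodes, the listener of $U$ hears weight $j-1+\mathbf 1[w\in U]$.

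We add *ballast nodes* to equalize the listeners. We first describe them as three continuous distributions of weight.

1. Upper nodes with labels in $B\setminus\bigcup_iQ_i$, weighted by volume. The listener hears those with $y<a\cdot u+b$. They weigh $b-(j-1)-\operatorname{vol}(H_U\cap Q)$.
2. Lower nodes with labels $(0,-\tau)$, for $\tau\in[2d,W]$ with density 1. The listener hears those with $\tau>b+\|a\|^2$. This threshold lies in $[2d,W]$, so they weigh $W-b-\|a\|^2$.
3. For each $i<d$ and each sign, lower nodes with labels $(\pm\Lambda e_i,\Lambda\tau)$, for $\tau\in[0,1]$ with density $2\tau$. We will choose $\Lambda$ so that the listener hears those with $\tau<\pm a_i$. Together they weigh $\|a\|^2$.

Partition each distribution according to the outcomes of these finitely many inequalities, discarding ties, which have weight zero. Replace each part of positive weight by one of its points, carrying the weight of the part. Now choose $\Lambda$ so large that the sign in (3) is that of $\tau\mp a_i$ for every listener and every node of the third kind. Finally choose $\eta$ small.

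Summing the three contributions, the listener of $U$ hears ballast of weight exactly
$$W-(j-1)-\operatorname{vol}(H_U\cap Q).\tag{4}$$
The upper ballast weighs $W-2d$ in total, and the lower ballast weighs $W-2$.

**Step 5: links.** In this step, $\langle z,z'\rangle$ denotes the position $ze_1+z'e_d$. We place as many *upper relays* at $\langle\frac14,1\rangle$, *middle relays* at $\langle-\frac14,0\rangle$, and *lower relays* at $\langle\frac14,-1\rangle$ as we need. Each upper node, listener, or lower node has one incoming and one outgoing link, both joining it to relays of its own room.

The source is an upper relay. For each $w\in G$, a separate branch leaves the source and visits the $2d$ branch nodes of $w$. All branches end at one upper relay. From there, a single *trunk* visits the upper ballast, a node at $\langle0,\frac12\rangle$, all the listeners, a node at $\langle0,-\frac12\rangle$, and the lower ballast. It ends at the destination, a lower relay. Paths thus correspond to points of $G$.

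The link leaving a node of weight $\omega$ is *slow* and has capacity $1/\omega$. All other links are *fast*: their inverse capacities sum to at most $\delta$.

All links are shorter than 1, and the diameter is less than $2.1$. The nodes of height at least $\frac12$, those of height at most $-\frac12$, and the remaining nodes form three sets of diameter less than 1. Hence the spatial reuse is at most 3.

**Step 6: busy times.** Send total rate $R$, split according to a distribution $p$ on $G$. The upper slow links have airtime $RW$, the lower slow links $R(W-2)$, and the fast links at most $R\delta$.

Middle relays are out of range of both endpoints of every slow link. Under either rule, a link with no listener as an endpoint therefore interferes with slow links of at most one room. Its busy time is at most $R(W+\delta)$.

Listeners are out of range of the upper and lower relays. So the link leaving a listener interferes with exactly those slow links whose transmitters the listener hears. The link entering it interferes with the same slow links or with none. By (4), these slow links have airtime
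$$R\big(j-1+p(U)+W-(j-1)-\operatorname{vol}(H_U\cap Q)\big)=R\big(W+\sigma_p(H_U)\big).$$

For uniform $p$, all busy times are at most $R(W+2\delta)$, which gives the bound on $R^*$. Every listener lies on every path, so its links are always active. With at most $m$ paths, (1) gives an active link with busy time at least $R(W+\Delta_m-\delta)$. ∎

### C. Extension to Larger Spatial Reuse

Let $g=\lfloor(s+8)/11\rfloor$, so that $g\ge s/13$. Place $g$ copies of the network of Lemma 2 at successive translations by $4e_1$. Join their sources by a directed chain of unit-length fast links that leaves the first source. Join their destinations by a similar chain that leads to the first destination. The flow runs between these two nodes, and each path crosses exactly one copy.

There are $8(g-1)$ new links, so the spatial reuse is at most $3g+8(g-1)\le s$. Different copies do not interfere. A new link interferes with slow links of at most one room of one copy. Increase the fast capacities until all their inverses sum to at most $\delta/g$. Then $R^*\ge g/(W+2\delta)$.

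A copy crossed by $m_k\ge1$ used paths carries rate at most $1/(W+\Delta_{m_k}-\delta)$. As $\delta\to0$, we obtain
$$\frac{R_M}{R^*}\le\max_{m_1+\dots+m_g\le M}\ \frac1g\sum_{k:\,m_k\ge1}\frac W{W+\Delta_{m_k}}+o(1).$$

If $M\le g/2$, the maximum is at most $M/g$, and so $\Gamma(s,M)\ge g/(2M)$.

If $M>g/2$, at least half of the copies have $m_k\le2M/g$. Each of these loses at least a fraction $\Delta_{2M/g}/(W+1)$ of its share. Hence
$$\Gamma(s,M)\ge\frac{\Delta_{2M/g}}{2(W+1)}=\Omega\big((s/M)^\gamma\big).$$
In this case $s/M<26$, so $s/M=O((s/M)^\gamma)$. This proves the lower bounds of Theorem 1.

### D. Discussion on Short Paths

The trunk is long because only active links impose constraints. If external flows are present and their links must not be overloaded either, short paths suffice.

In the network of Lemma 2, move the destination to the common end of the branches. Let each trunk link carry an external one-hop flow of rate $R_0=1/(W+2\delta)$. Paths now have $4d$ hops, and rate $R_0$ remains feasible.

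Suppose that rate $R$ is sent on $m$ paths, with $\Delta_m>3\delta$. For the listener given by (1), put $h=j-1+p(U)\in(0,2d]$. Its constraint implies $Rh\le R_0(h-\Delta_m+3\delta)$. The relative loss is therefore at least $(\Delta_m-3\delta)/(2d)$.

## IV. A Matching Number of Paths Suffices

We start from an optimal rate vector and repeatedly remove one eighth of its paths, preserving the total rate and controlling all busy times.

### A. Cells and Ranges

Partition $\mathbb R^d$ into cubes of diameter 1. A *cell* is the set of links of one technology whose transmitters lie in one cube, provided this set is nonempty. Links in a cell interfere pairwise.

Under either rule, the transmitters of interfering links are within distance 3, so each $\mathcal I_l$ meets $O(1)$ cells. The domains of a maximal set of pairwise non-interfering links cover all links. We can thus fix an integer $q\ge s$, with $q=O(s)$, that bounds the number of cells.

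A *range* is the set of links whose transmitter lies in a given closed unit ball, or the set of links whose receiver does, or the complement of such a set. For a cell $X$ and a link $l$ of the same technology, there are ranges $A,A_1,\dots,A_4$ such that
$$X\cap\mathcal I_l=X\cap A\quad\text{(transmitter rule)},\tag{5}$$
$$X\setminus\mathcal I_l=X\cap A_1\cap A_2\cap A_3\cap A_4\quad\text{(endpoint rule)}.\tag{6}$$

### B. Removing Paths

In the next two lemmas, $\boldsymbol x$ uses $n\ge64q$ paths and $\rho(\boldsymbol x)=1$. In particular, $t(X)\le1$ for every cell $X$. Airtime under $\boldsymbol x'$ is denoted by $t'$.

**Lemma 3:** *Let $\mathcal Y$ be a family of sets of links, each contained in a cell, and let $Z>0$ satisfy $\sum_{Y\in\mathcal Y}t(Y)^d\le Z$. There is a vector $\boldsymbol x'$ with $0\le x'_P\le2x_P$ for all $P$, with the same total rate as $\boldsymbol x$ and at most $7n/8$ used paths, such that*
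$$|t'(Y\cap A)-t(Y\cap A)|=O\big((q/n)^{1/2}(Z/n)^{1/(2d)}\big)$$
*for all $Y\in\mathcal Y$ and all ranges $A$.*

Put $\varphi(z)=z^{-\gamma}$ under the transmitter rule, and $\varphi(z)=z^{-\gamma}\log_2^4z$ under the endpoint rule.

**Lemma 4:** *There is a vector $\boldsymbol x'$ with the same total rate as $\boldsymbol x$, at most $7n/8$ used paths, and $\rho(\boldsymbol x')\le1+O(\varphi(n/q))$.*

*Proof:* Both lemmas are proved in the Appendix. ∎

We now prove the upper bounds of Theorem 1. Suppose first that $M\ge64q$. Start from an optimal vector. While more than $M$ paths are used, apply Lemma 4 and rescale so that $\rho=1$.

Counted backwards from $j=0$, the $j$-th step starts with $n_j\ge(8/7)^jM$ paths. Since $\gamma>1/2$, we have $\varphi(\kappa z)=O(\kappa^{-1/2}\varphi(z))$ for $\kappa\ge1$ and $z\ge2$. As $\varphi$ is bounded on $[2,\infty)$,
$$\frac{R^*}{R_M}\le\exp\Big(O\Big(\sum_j\varphi(n_j/q)\Big)\Big)=1+O\big(\varphi(M/q)\big).$$

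In particular, $R_{64q}=\Omega(R^*)$. If $M<64q$, keep the $M$ largest rates of a vector that achieves $R_{64q}$. The result is admissible, so
$$R_M\ge\frac M{64q}R_{64q}=\Omega\Big(\frac Ms\Big)R^*.$$
This completes the proof of Theorem 1.

## V. Other Interference Models

In Theorem 1, the loss vanishes as $M$ grows, uniformly in the size of the network. We show that this fails if either the geometry or the busy-time constraints are dropped.

### A. Arbitrary Interference

**Proposition 1:** *For every $s$ and $M$, the supremum of $R^*/R_M$ over all networks with spatial reuse at most $s$, geometric or not, equals $s$.*

*Proof:* Take an optimal vector, and give each active link $l$ an independent exponential clock of rate $t(\{l\})$. The links that ring first within their own domains are pairwise non-interfering. Link $l$ does so with probability $t(\{l\})/t(\mathcal I_l)\ge t(\{l\})$, so the total airtime is at most $s$. Some path $P$ then has $\sum_{l\in P}1/c_l\le s/R^*$, which gives $R_1\ge R^*/s$.

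Conversely, take $s$ groups of $n\ge M$ unit-capacity links, where two of these links interfere exactly when they are in the same group. Put each on its own branch, completed by a fast link. Follow the branches with a trunk that has one fast link for each set of $M$ unit links, and let it interfere with that set. Let all fast links also interfere with one another and with the first group.

The links are covered by $s$ cliques, and the trunk forces $R_M\le1$. As the fast capacities grow, equal rates on all paths give $R^*\ge sn/(n+M)-o(1)$. Let $n\to\infty$. ∎

### B. Optimal Scheduling

In the model of Jain et al. [4], a rate vector is feasible if one unit of time can be shared among sets of pairwise non-interfering links so that each link receives its airtime.

**Proposition 2:** *Define $R^*$ and $R_M$ with this notion of feasibility. For every $M$, there are planar networks under the transmitter rule, with spatial reuse 2, in which $R^*/R_M$ exceeds any given number less than 2.*

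*Proof:* We build $n>M$ internally disjoint paths. Give each ordered pair $(i,j)$ of distinct paths its own integer $e$. With the positions of Section III-B, put an upper node labeled $(e,-e^2)$ on path $i$, and a listener labeled $(-2e,e^2-\frac12)$ on path $j$. By (2), listener $e$ hears upper node $f$ exactly when $(e-f)^2>\frac12$, that is, when $e\ne f$.

Each of these nodes has a unit-capacity link to the next node on its path. The source and destination lie at $(0,\frac12)$, and the links leaving the source are fast. Two links can transmit together only if they carry the same integer.

With rate $r$ on every path, the unit links can be scheduled in pairs in time $n(n-1)r$. Hence $R^*\ge1/(n-1)-o(1)$ as the fast capacities grow. With at most $M$ paths, each used path has at least $2(n-M)$ unit links whose partners are inactive. These must transmit alone, so $R_M\le1/(2(n-M))$. Let $n\to\infty$. ∎

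## VI. Related Work

**Number of Paths:** The closest work is by Henri and Thiran [2]. They prove that $K$ paths are optimal for certain classes of networks, and study general networks numerically and experimentally. Theorem 1 gives the worst case for geometric networks, and shows that no function of $K$ and $s$ bounds the number of paths needed for exact optimality. For wired networks, flows on few paths were studied by Baier, Köhler, and Skutella [5].

**Sparse Approximation:** Random sampling gives sparse near-optimal solutions of matrix games [6]. Reis and Rothvoss [7] use partial coloring to approximate a convex combination of vectors in $[-1,1]^m$ by $M\le m$ of them, with error $O(\sqrt{\log(2m/M)/M})$ in each coordinate. Applied to busy times, such bounds depend on the number of links and have exponent $1/2$. Proposition 2 reflects the known failure of dimension-free approximation in $\ell_1$, also noted in [7].

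**Geometric Discrepancy:** The exponent $\gamma$ is that of halfspace discrepancy, for which Alexander [3] proved the lower bound and Matoušek [8] the upper bound. Lemma 1 is a version of the former, included for completeness. Lemma 3 adapts the chaining argument of [8], with the tools of [9] and [10], to weighted paths that cross many cells. Repeated thinning goes back to [11], and the treatment of the endpoint rule follows the multilevel idea of [12]. The clock argument in Proposition 1 is the weighted Caro–Wei bound. The main new ingredient here is Lemma 2, which turns halfspace discrepancy into lost throughput using only positive airtimes and balls of one radius.

## VII. Conclusion and Discussion

For geometric networks with spatial reuse at most $s\ge3$, we have determined the worst-case cost of using $M$ paths in the busy-time model of HyMAB. The bounds match up to constants under the transmitter rule, and up to a polylogarithmic factor under the endpoint rule. The number of paths needed is governed by the spatial reuse and the accuracy, rather than by the number of technologies.

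The hard networks use finely tuned positions and capacities, and the constants in the lower bound are small. They do not contradict the good performance of $M=2$ on the testbed of [1]. Three questions remain open: the order of $\Gamma(2,M)$, whether the logarithms under the endpoint rule are needed, and the worst case for paths of bounded length without external flows.

## Appendix

*Proof of Lemma 1:* Write $\sigma=\sigma_p$ and let $\Delta$ be the supremum. The total mass of $\sigma$ is zero, and an open halfspace is an increasing union of closed ones. Hence $|\sigma(H)|\le\Delta$ for every closed halfspace $H$. Since the total mass is zero, we also have, for each $\xi\in\mathbb R^d$,
$$\int_{\mathbb R}\sigma(\{w:\xi\cdot w\le z\})^2\,dz=-\frac12\iint|\xi\cdot(w-w')|\,d\sigma(w)\,d\sigma(w').$$
The integrand on the left vanishes outside an interval of length $\|\xi\|_1$. Averaging over a standard Gaussian $\xi$ gives
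$$d\,\Delta^2\ge-\frac12\iint\|w-w'\|\,d\sigma\,d\sigma.$$
Substituting $\|v\|=\pi^{-1/2}\int_0^\infty(1-e^{-\tau^2\|v\|^2})\tau^{-2}d\tau$, we obtain
$$2\sqrt\pi\,d\,\Delta^2\ge\int_0^\infty\frac{\Phi(\tau)}{\tau^2}\,d\tau,\qquad\Phi(\tau)=\iint e^{-\tau^2\|w-w'\|^2}d\sigma\,d\sigma.$$

The Gaussian kernel is positive definite, so $\Phi\ge0$. Keeping only the diagonal of the $p\times p$ term and the two cross terms gives $\Phi(\tau)\ge1/m-2(\sqrt\pi/\tau)^d$. This is at least $1/(2m)$ for $\tau\ge\tau_0=\sqrt\pi(4m)^{1/d}$. Therefore $2\sqrt\pi\,d\,\Delta^2\ge1/(2m\tau_0)$, that is, $\Delta\ge\Delta_m$. ∎

The remaining proofs use two published results.

*Packing lemma* ([9]; see [13, Lemma 5.14]). Suppose that a set system on a finite set induces $O(m^d)$ subsets on any $m$ elements. For any probability measure and any $0<\theta\le1$, a subfamily whose pairwise symmetric differences have measure greater than $\theta$ has $O(\theta^{-d})$ members. (General measures reduce to uniform ones by rational approximation and repetition of elements.)

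*Partial coloring* [10, Theorem 4]. Let $v_1,v_2,\dots$ be finitely many vectors in $\mathbb R^k$, with thresholds $\lambda_j\ge0$ such that $\sum_je^{-\lambda_j^2/16}\le k/16$. Then some $\chi\in[-1,1]^k$ has at least $k/2$ coordinates equal to $\pm1$ and satisfies $|\chi\cdot v_j|\le\lambda_j\|v_j\|$ for all $j$. (The tolerance on the coordinates in [10] is removed by compactness.)

From now on, we discard inactive links. Ranges induce $O(m^d)$ subsets on any $m$ links of a cell, because $m$ unit spheres divide the space of ball centers into $O(m^d)$ classes.

For a subset $Y$ of a cell, call the sets $Y\cap A$, with $A$ a range, its *traces*. Let $\mathcal N(Y,\theta)$ be a maximal family of traces that contains $\emptyset$ and has pairwise distances $t(F\triangle F')>\theta$. Every trace is within distance $\theta$ of a member. For a constant $C$, this *net* has at most
$$C\,(t(Y)/\theta)^d\tag{7}$$
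nonempty members. For $\theta<t(Y)$ this is the packing lemma, and otherwise the net is $\{\emptyset\}$. Each $F\in\mathcal N(Y,\theta)$ is given a *parent* $\hat F\in\mathcal N(Y,2\theta)$ within distance $2\theta$, the parent of $\emptyset$ being $\emptyset$.

*Proof of Lemma 3:* Call a used path $P$ *light* if $t_P(X)\le2q/n$ for every cell $X$. Each cell disqualifies at most $n/(2q)$ paths, so there are $k\ge n/2$ light paths. Put $v(F)=(t_P(F))_{P\text{ light}}$. For subsets $F,F'$ of one cell,
$$\|v(F)-v(F')\|^2\le\sum_{P\text{ light}}t_P(F\triangle F')^2\le\frac{2q}n\,t(F\triangle F').\tag{8}$$

Let $\theta_i=2^{-i}(128CZ/n)^{1/d}$. Level $i$ consists of the nets $\mathcal N(Y,\theta_i)$ for $Y\in\mathcal Y$. By (7), it has at most $2^{id}n/128$ nonempty members. We stop at a level where $\theta_i$ is smaller than the airtime of every link, so that the last nets contain all traces.

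Apply partial coloring to the following vectors:

- $(x_P)_{P\text{ light}}$, with threshold 0;
- $v(F)$ for each nonempty $F$ at level 0, with threshold 0;
- $v(F)-v(\hat F)$ for each nonempty $F$ at level $i\ge1$, with threshold $4\sqrt{(d+1)i}$.

The hypothesis holds because
$$1+\frac n{128}\sum_{i\ge0}2^{id}e^{-(d+1)i}\le1+\frac n{64}\le\frac n{32}\le\frac k{16}.$$

After replacing $\chi$ by $-\chi$ if necessary, at least $k/4\ge n/8$ coordinates equal $-1$. Set $x'_P=(1+\chi_P)x_P$ for light paths and $x'_P=x_P$ for the others. The total rate is unchanged, and at most $7n/8$ paths are used.

For a trace $F$, we have $t'(F)-t(F)=\chi\cdot v(F)$. Following parents from the last level to level 0 and using (8),
$$|\chi\cdot v(F)|\le\sum_{i\ge1}4\sqrt{(d+1)i}\,\sqrt{2q\theta_{i-1}/n}=O\big(\sqrt{q\theta_0/n}\big).$$
This is the claimed bound. ∎

*Proof of Lemma 4:* Each domain meets $O(1)$ cells, and Lemma 3 activates no new link. It thus suffices to change each $t(X\cap\mathcal I_l)$ by $O(\varphi(n/q))$. Under the transmitter rule, this follows from (5) and Lemma 3, with $\mathcal Y$ the family of cells and $Z=q$.

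Under the endpoint rule, put $L=\lceil\log_2(n/q)\rceil$. The *children* of a nonempty set $Y$ are the nonempty sets $F\setminus\hat F$ and $\hat F\setminus F$, where $F\in\mathcal N(Y,2^{-i}t(Y))$ and $1\le i\le L$. Level $i$ gives $O(2^{id})$ children, each of airtime at most $2^{1-i}t(Y)$. Hence
$$\sum_{Y'\text{ child of }Y}t(Y')^d=O\big(L\,t(Y)^d\big).\tag{9}$$

For a function $f$ on links, write $\|f\|_t=\sum_l|f(l)|\,t(\{l\})$. Approximate a trace $Y\cap A$ at level $L$, and follow parents to level 0, whose net is $\{\emptyset\}$. This expresses $\mathbf 1_{Y\cap A}$ as a signed sum of indicators of at most $2L$ children, of total airtime at most $2t(Y)$, plus a remainder $f$ with $\|f\|_t\le2^{-L}t(Y)$.

Apply this decomposition to $X$ and $A_1$, then to each resulting child and $A_2$, and then to each resulting grandchild and $A_3$. Multiplying a remainder by an indicator does not increase its norm. The indicator of the set (6) therefore becomes a signed sum of at most $(2L)^3$ indicators $\mathbf 1_{Y\cap A_4}$, with $Y$ a third-generation descendant of $X$, plus a remainder of norm at most $(1+2+4)2^{-L}\le7q/n$.

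Let $\mathcal Y$ consist of all cells and all their third-generation descendants. By (9), Lemma 3 applies with $Z=O(qL^3)$. Each $t(Y\cap A_4)$, and each $t(X)$, then changes by $O(L^{3/(2d)}(q/n)^\gamma)$. Since $|x'_P-x_P|\le x_P$, the remainder contributes at most $7q/n$. In total, $t(X\cap\mathcal I_l)$ changes by
$$O\big(L^{3+3/(2d)}(q/n)^\gamma\big)=O\big(\varphi(n/q)\big).\qquad∎$$
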